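\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}

\begin{document}
\title[Diffusion of replacement echoes]{Optimal Investment with Vintage Capital:\\
Diffusion of Replacement Echoes under Small Adjustment Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A firm whose machines have a fixed lifetime repeats each investment boom when the machines are scrapped. We ask by what law these replacement echoes fade, in the model whose equilibrium distributions were computed by Faggian, Gozzi and Kort. We assume that productivity is independent of age, revenue is uniformly concave, and there is no initial overcapacity. The adjustment cost for new machines and the depreciation rate are of order $\e$. We prove that, as $\e\to0$, the optimal age distribution is a stationary part plus a rotating profile, which solves a nonlocal equation of porous medium type on the time scale $1/\e$. The curvature of revenue fixes the diffusion, discounting gives a drift, and trade in used machines gives jumps. In this limit, if adjustment costs grow with exponent $p>2$, the early echoes of a boom have the Barenblatt shape. For linear-quadratic data the limit is explicit, for every depreciation rate and every bounded initial stock.

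\bigskip
\noindent\textit{Key words}: Vintage Capital; Replacement Echoes; Equilibrium Distributions; Singular Perturbation; Porous Medium Equation.

\bigskip
\noindent\textit{Journal of Economic Literature}: C61, E22, E32
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When machines have a finite lifetime, a burst of investment causes a burst of scrapping one lifetime later, and hence a new burst of investment. These \emph{replacement echoes} distinguish vintage capital from homogeneous capital. Faggian, Gozzi and Kort \cite{FGK} computed the equilibrium distribution of a firm that has market power and trades in machines of every age. At that distribution all echoes have disappeared. Here we ask how they disappear. What is the shape of the $n$-th echo of a boom, and what does the market for used machines do to it?

We answer this question when productivity does not depend on age, as in \cite[Section 6]{FGK}, and the adjustment cost $\e G(u_0)$ for new machines is small. The cost of trading used machines is held fixed. In the general part (Sections \ref{s:model}--\ref{s:main}), revenue is uniformly concave, $G$ is strictly convex and grows like $u_0^p$ with $p\ge2$, the depreciation rate is $m\e$, new investment is irreversible, and the firm starts without overcapacity. The results are the following.

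\begin{itemize}
\item[(a)] The optimal stock of age $s$ at time $t$ is $S(s)+v(\e t,t-s)+o(1)$, uniformly in $s$ and in $t\ge\tau_0/\e$, for every $\tau_0>0$. The function $S$ is explicit. The profile $v(\tau,\theta)$ is periodic in $\theta$, has mean $\bar v$, and is the unique solution of an initial value problem for
\[
\partial_\tau v=\A\,G'(v)-m(v-\bar v).
\]
Here $\A$ generates a diffusion with drift and jumps, whose coefficients are computed from the data (Theorem \ref{main}).
\item[(b)] Unless the initial profile is constant, the time needed to approach the equilibrium distribution is of exact order $1/\e$. Thus it grows as the friction vanishes (Corollary \ref{time}).
\end{itemize}

Section \ref{s:cases} works out two cases.

\begin{itemize}
\item[(c)] If output starts below its long run level, the firm closes the gap with a spike of investment. Letting first $\e\to0$ and then $\e n\to0$, the $n$-th echo of the spike has width of order $(\e n)^{1/p}$. It is Gaussian for $p=2$ and has the Barenblatt shape for $p>2$ (Proposition \ref{baren}).
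\item[(d)] For linear-quadratic data without constraints, the limit is an explicit Fourier series, for any fixed depreciation rate and any bounded initial stock (Proposition \ref{lq}). For each integer $j\ge2$, a suitable market for used machines makes the most persistent harmonic repeat $j$ times per lifetime (Corollary \ref{split}).
\end{itemize}

Section \ref{s:model} sets out the model, Section \ref{s:frame} the optimality conditions and the limit equation, and Section \ref{s:main} the main theorem. The longer proofs are collected in the appendices.

\subsection{Literature Review}

The model is due to Barucci and Gozzi \cite{BG}. Concave revenue was treated by Feichtinger et al.\ \cite{FHKV} and by Faggian and Gozzi \cite{FG}; see also the survey \cite{FFFG}. The closest work is \cite{FGK}. Its stability criterion for this model requires depreciation to dominate a Lipschitz constant of the feedback, and gives convergence in a weak norm. It does not describe the transition.

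Echoes have mostly been studied without trade in used machines. Benhabib and Rustichini \cite{BR} relate oscillations to the depreciation schedule. Boucekkine, Germain and Licandro \cite{BGL} obtain everlasting echoes with linear utility. In the AK model of Boucekkine et al.\ \cite{BLPR}, damped echoes are described through the roots of a characteristic equation. In Lotka's renewal theory \cite{Lotka}, echoes spread because lifetimes are random. Here the lifetime is certain, the spreading is chosen by the firm, and its law is in general nonlinear. We know of no earlier derivation of such a law from optimal investment.

On the mathematical side, reading a delay equation as a partial differential equation in a fast and a slow time is a known idea; see Giacomelli and Politi \cite{GP}. Our limit is also close in spirit to the approximation of gradient flows by minimizers of exponentially weighted functionals \cite{MS}. That theory does not cover it, since both variables of our equation emerge from one time variable and $\A$ is not symmetric. Porous medium equations with symmetric L\'evy operators and bounded data are studied in \cite{dTEJ}. We need a measure as initial datum, and use the classical $H^{-1}$ method \cite{Vaz}. Our energy estimate uses the convexity inequality behind the multipliers of Zames and Falb \cite{ZF}, and we turn it into a smoothing estimate in the manner of Nash \cite{Nash}.

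\section{The investment model with small adjustment costs}\label{s:model}

Machines are scrapped at age $L\in(0,\infty)$. The stock $K(t,s)$ of age $s$ at time $t$ obeys
\begin{equation}\label{state}
\partial_tK+\partial_sK+\mu K=u_1(t,s),\qquad K(t,0)=u_0(t),\qquad K(0,s)=x_\e(s).
\end{equation}
Here $u_0\ge0$ is the purchase of new machines and $u_1$ is the net purchase of used ones. Productivity is normalized to one, so output is $Q(t)=\int_0^LK(t,s)\,ds$. The firm maximizes
\begin{equation}\label{payoff}
\int_0^\infty e^{-\lambda t}\Big[R(Q)-c_0u_0-\e G(u_0)-\int_0^Lc_1(s,u_1)\,ds\Big]dt
\end{equation}
over $(u_0,u_1)\in L^2_\lambda(0,\infty;\R\times L^2(0,L))$. The subscript $\lambda$ refers to the weight $e^{-\lambda t}$, and $c_0\ge0$ is the price of a new machine.

\subsection{Revenues and costs}

\begin{ass}\label{data}
We have $\lambda>0$ and $\mu=m\e$, with $m\ge0$ fixed. Moreover:
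\begin{enumerate}
\item[$(i)$] $R\in C^2(\R)$, $R''<0$, and $0<d_-\le-1/R''\le d_+<\infty$.
\item[$(ii)$] $G\in C^2([0,\infty))$, $G'$ is strictly increasing, and $u^{2-p}G''(u)\to\beta p(p-1)$ as $u\to\infty$, for some $p\ge2$ and $\beta>0$.
\item[$(iii)$] $c_1:[0,L]\times\R\to\R\cup\{+\infty\}$ is Borel, and is convex and lower semicontinuous in its second variable. The conjugate $c_1^*(s,\cdot)$ has a derivative $\psi(s,\cdot)$ that is Lipschitz uniformly in $s$. The functions $c_1^*(\cdot,0)$ and $\psi(\cdot,0)$ are bounded.
\item[$(iv)$] In the notation \eqref{zero} below, $\bar v>0$, and for a.e.\ $s$ the function $\psi(s,\cdot)$ is $C^1$ near $\zeta_0(s)$.
\end{enumerate}
\end{ass}

Put $\delta=e^{-\lambda L}$. The stationary quantities for $\e=0$ are
\begin{equation}\label{zero}
\begin{gathered}
\eta_0=\frac{\lambda c_0}{1-\delta},\qquad Q_0=(R')^{-1}(\eta_0),\qquad
\zeta_0(s)=\eta_0\frac{1-e^{-\lambda(L-s)}}{\lambda},\\
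S(s)=\int_0^s\psi(\sigma,\zeta_0(\sigma))\,d\sigma,\qquad
\bar v=\frac1L\Big(Q_0-\int_0^LS\Big).
\end{gathered}
\end{equation}
In order, these are the user cost, the output, the value of a machine of age $s$, the stock acquired second hand, and the purchase of new machines. For $\e=0$, adding to $\bar v$ an $L$-periodic function with mean zero leaves output unchanged. This is why echoes can last forever without adjustment costs.

Suitable choices of $G$ are $\beta u^2$ and $\beta[(u+b)^p-b^p]$ with $b\ge0$. For $c_1$ one may take the quadratic, constrained quadratic and power costs of \cite[Section 2.1]{FGK}, with bounded coefficients and leading coefficient bounded away from zero, provided $\zeta_0(s)$ avoids the kinks of $\psi(s,\cdot)$ for a.e.\ $s$. A closed market for used machines is the case $\psi=0$.

\begin{rem}
As in \cite{FGK}, the state constraint $K\ge0$ is not imposed. It holds automatically when $x_\e\ge0$ and used machines cannot be sold, that is, $\psi\ge0$.
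\end{rem}

\section{The theoretical framework}\label{s:frame}

\subsection{Notation}
We write $\rho=\lambda+\mu$, $p'=p/(p-1)$ and $\T=\R/L\mathbb Z$. Functions on $\T$ are identified with $L$-periodic functions. The $L^r$ norm on $(0,L)$ or $\T$ is $|\cdot|_r$. Throughout, $\e>0$ is small, and $c,C$ denote positive constants independent of $\e$ and $t$. Let $\phi$ be the inverse of $G'$ on $[G'(0),\infty)$, extended by zero to the left.

\subsection{Optimality conditions and the equilibrium distribution}

For $\xi\ge0$ define
\begin{gather*}
\eta^\e(\xi)=\frac{\rho\,(c_0+\e G'(\xi))}{1-e^{-\rho L}},\\
F^\e(\xi)(s)=e^{-\mu s}\xi+\int_0^se^{-\mu(s-\sigma)}
\psi\Big(\sigma,\eta^\e(\xi)\frac{1-e^{-\rho(L-\sigma)}}{\rho}\Big)d\sigma .
\end{gather*}
A firm facing the constant marginal revenue $\eta^\e(\xi)$ buys new machines at rate $\xi$ and holds the stock $F^\e(\xi)$. The next lemma adapts \cite[Section 5]{FGK} to our hypotheses.

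\begin{lemma}\label{mp}
Let Assumptions \ref{data} hold and let $x_\e\in L^\infty(0,L)$. There is a unique optimal plan $(u_0^\e,u_1^\e,K^\e)$. It is characterized by
\begin{equation}\label{foc}
\begin{gathered}
u_0(t)=\phi\Big(\frac{\zeta(t,0)-c_0}{\e}\Big),\qquad u_1(t,s)=\psi(s,\zeta(t,s)),\\
\zeta(t,s)=\int_0^{L-s}e^{-\rho r}R'(Q(t+r))\,dr.
\end{gathered}
\end{equation}
For small $\e$, the equation $\eta^\e(\xi)=R'(\int_0^LF^\e(\xi))$ has a unique root $\bar v_\e$, and $\bar v_\e\to\bar v$. The equilibrium distribution $\bar K^\e=F^\e(\bar v_\e)$ converges uniformly to $S+\bar v$.
\end{lemma}

We require that the firm start without overcapacity, in the following sense.

\begin{ass}\label{init}
The stocks $x_\e$ are bounded in $L^\infty(0,L)$ and converge weakly to some $x$. Moreover
\[
x_\e\ge F^\e(0),\qquad R'\Big(\int_0^Lx_\e\Big)\ge\eta^\e(0).
\]
\end{ass}

These conditions hold for a fixed bounded $x$ with $\operatorname{ess\,inf}(x-S)>0$ and $\int x<Q_0$. They hold for a new firm, $x_\e=0$, when $\psi=0$. They also hold after a permanent rise in demand, when $x_\e$ is the equilibrium distribution for a revenue $\tilde R$ that satisfies Assumptions \ref{data} and has $\tilde R'\le R'$.

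In the limit, Assumptions \ref{init} give $x\ge S$ and a nonnegative \emph{output gap} $g=Q_0-\int_0^Lx$. Hence
\begin{equation}\label{v0}
\langle v_0,\varphi\rangle=\int_0^L(x-S)(s)\,\varphi(-s)\,ds+g\,\varphi(0)
\end{equation}
defines a nonnegative measure on $\T$ with mass $L\bar v$. It has an atom when $g>0$.

\subsection{The limit equation}

Set
\[
d_0=-\frac1{R''(Q_0)},\qquad \kappa(r)=\partial_\zeta\psi\big(L-r,\zeta_0(L-r)\big),\qquad a_0=\frac{d_0}{L(1-\delta)}.
\]
The bounded function $\kappa\ge0$ measures how strongly purchases of machines with residual life $r$ respond to their value. Define
\begin{multline*}
\A f(\theta)=a_0\big(f''(\theta)-\lambda f'(\theta)\big)\\
+\frac1{L(1-\delta)}\int_0^L\kappa(r)\Big[f(\theta-r)-f(\theta)+e^{-\lambda r}\big(f(\theta+r)-f(\theta)\big)\Big]dr,
\end{multline*}
and consider the problem
\begin{equation}\label{pme}
\partial_\tau v=\A\,G'(v)-m(v-\bar v)\quad\text{on }(0,\infty)\times\T,\qquad v(0)=v_0.
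\end{equation}

\begin{defi}
A solution of \eqref{pme} is a map $v\in C([0,\infty);H^{-1}(\T))$ with $v(0)=v_0$ such that $v(\tau)$ is a nonnegative function for $\tau>0$, $G'(v)\in L^2_{loc}((0,\infty);H^1(\T))$, the norm $|G'(v(\tau))|_\infty$ is locally bounded on $(0,\infty)$ and integrable near $0$, and the equation holds in distributions.
\end{defi}

\begin{prop}\label{uniq}
Under Assumptions \ref{data}, problem \eqref{pme} has at most one solution. Any solution is continuous on $(0,\infty)\times\T$.
\end{prop}

\section{Diffusion of replacement echoes}\label{s:main}

\begin{theo}\label{main}
Let Assumptions \ref{data} and \ref{init} hold. Then \eqref{pme} has a unique solution $v$, and $v(\tau)\to\bar v$ uniformly as $\tau\to\infty$. For every $\tau_0>0$,
\begin{equation}\label{conv}
\lim_{\e\to0}\ \sup_{t\ge\tau_0/\e}\ \sup_{0\le s\le L}\big|K^\e(t,s)-S(s)-v(\e t,t-s)\big|=0 .
\end{equation}
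In particular $u_0^\e(t)-v(\e t,t)\to0$ uniformly for $t\ge\tau_0/\e$. Moreover $u_0^\e(t)\le C\big(1+(\e t)^{-1/p}\big)$ for all $t>0$.
\end{theo}

The proof is given in Appendix \ref{B}.

The variable $\theta$ is the purchase date modulo the lifetime, and each term of $\A$ is a way of moving purchases away from crowded dates. The firm can replace a machine slightly early or late, at the cost of a temporary change in output. This gives the diffusion, which is stronger when marginal revenue is flatter. Impatience favours lateness, which gives the drift. The firm can also replace an expiring machine by a used one with residual life $r$, postponing a new purchase by $r$. Finally, it can substitute a new machine for one that would expire at a crowded date, advancing a purchase by $r$. These are the two kinds of jump.

\begin{cor}\label{time}
In Theorem \ref{main}, suppose that $v_0$ is not the constant $\bar v$. For each sufficiently small $\sigma>0$ there are $c,C>0$ such that, for small $\e$,
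\[
c/\e\le\sup\{t:|K^\e(t)-\bar K^\e|_\infty\ge\sigma\}\le C/\e .
\]
\end{cor}

\begin{proof}
By continuity in $H^{-1}$, we have $v(\tau_1)\ne\bar v$ for some $\tau_1>0$. Take $\sigma<|v(\tau_1)-\bar v|_\infty$, and apply \eqref{conv} at $t=\tau_1/\e$ and for large $\e t$.
\end{proof}

By contrast, with homogeneous capital and linear-quadratic data, the adjustment time is of order $\sqrt\e$.

\begin{rem}\label{local}
If $\psi\ge0$, Theorem \ref{main} remains true when Assumption \ref{data}$(i)$ is replaced by the following: $R\in C^2([0,\infty))$, $R''$ is negative and bounded, and $R'$ takes the value $\eta_0$. This admits the logarithmic and regularized power revenues of \cite{FGK}. The argument is at the end of Appendix \ref{B}.
\end{rem}

\section{The shape of the echoes in two special cases}\label{s:cases}

\subsection{The echoes of a boom}

Let $g>0$ and put $a_1=\beta pa_0$. Define
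\[
\Phi(\xi)=\begin{cases}
g\,(4\pi a_1)^{-1/2}e^{-\xi^2/(4a_1)},&p=2,\\[1mm]
\Big(C_g-\dfrac{(p-2)\,\xi^2}{2a_1p(p-1)}\Big)_+^{1/(p-2)},&p>2,
\end{cases}
\]
where $C_g$ is fixed by $\int_\R\Phi=g$. For $p>2$ this is the Barenblatt profile.

\begin{prop}\label{baren}
Let Assumptions \ref{data} and \ref{init} hold with $g>0$, and write $n=\lfloor\tau/(\e L)\rfloor$. Then, locally uniformly in $\xi\in\R$,
\[
\lim_{\tau\to0}\ \lim_{\e\to0}\ \tau^{1/p}\,u_0^\e\big(nL+\tau^{1/p}\xi\big)=\Phi(\xi).
\]
\end{prop}

The proof is in Appendix \ref{C}. The proposition shows that the exponent in the last bound of Theorem \ref{main} is sharp. With cubic costs, the early echoes are parabolic arcs whose width grows like $n^{1/3}$. The profile does not involve $\kappa$, so trade in used machines has no leading order effect on the shape of a narrow spike.

\subsection{Linear-quadratic data with arbitrary depreciation}

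Now let
\begin{equation}\label{lqdata}
R(Q)=bQ-aQ^2,\qquad G(u)=u^2,\qquad c_1(s,u)=q_1(s)u+\beta_1(s)u^2,
\end{equation}
with $a>0$, $\beta_1>0$, and $q_1,\beta_1,1/\beta_1$ bounded. As in \cite[Section 6.1]{FGK}, we drop the constraint $u_0\ge0$.

\begin{prop}\label{lq}
Take the data \eqref{lqdata}, and fix $\lambda>0$, $\mu\ge0$ and an initial stock $x\in L^\infty(0,L)$. As $\e\to0$, the equilibrium distributions $\bar K^\e$ converge uniformly to some $\bar K^0$. Put $\lambda_1=\lambda+2\mu$, $\omega_n=2\pi n/L$ and
\begin{gather*}
b_n=\frac1L\int_0^L(x-\bar K^0)(s)\,(e^{i\omega_ns}-1)\,ds,\\
\gamma_n=\frac1{L(1-e^{-\lambda_1L})}\bigg[\frac{\omega_n^2+i\lambda_1\omega_n}{a}
+\int_0^L\frac{(1-e^{-i\omega_nr})(1-e^{(i\omega_n-\lambda_1)r})}{\beta_1(L-r)}\,dr\bigg].
\end{gather*}
Then, for every $\tau_0>0$, uniformly in $t\ge\tau_0/\e$ and $s\in[0,L]$,
\[
e^{\mu t}\big(K^\e(t,s)-\bar K^\e(s)\big)-\sum_{n\ne0}b_n\,e^{-\e\gamma_nt}\,e^{i\omega_n(t-s)}\longrightarrow0 .
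\]
\end{prop}

This is also proved in Appendix \ref{C}. The real part of the bracket in $\gamma_n$ is
\begin{equation}\label{damp}
\frac{\omega_n^2}{a}+\int_0^L\frac{(1+e^{-\lambda_1r})(1-\cos\omega_nr)}{\beta_1(L-r)}\,dr .
\end{equation}
Hence echoes last longer when market power $a$ is greater and when used machines are more costly to trade. For constant $\beta_1$, the imaginary part of $\gamma_1$ has the sign of $\beta_1\lambda_1(\lambda_1^2+\omega_1^2)-a(1-e^{-\lambda_1L})$. So the period of the first harmonic exceeds the lifetime when $\beta_1$ is large, and falls short of it when $\beta_1$ is small.

The first harmonic need not be the last to disappear.

\begin{cor}\label{split}
Fix $a,\lambda,\mu,L$ and an integer $j\ge2$. There is a function $\beta_1$ as in \eqref{lqdata} such that $\operatorname{Re}\gamma_j<\operatorname{Re}\gamma_n$ for all $n\ge1$ with $n\ne j$.
\end{cor}

\begin{proof}
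Take $1/\beta_1(L-r)=\sigma+M\sigma^{-1}\mathbf 1_{[L/j,\,L/j+\sigma]}(r)$. As $\sigma\to0$, expression \eqref{damp} tends to
\[
\omega_n^2/a+M(1+e^{-\lambda_1L/j})\big(1-\cos(2\pi n/j)\big).
\]
This equals $\omega_j^2/a$ for $n=j$, and is larger for $1\le n<j$ if $M$ is large. For $n>j$, expression \eqref{damp} is at least $\omega_{j+1}^2/a$ for every $\sigma$.
\end{proof}

\appendix

\section{Proofs of Section \ref{s:frame}}

\noindent\textbf{Proof of Lemma \ref{mp}.}
The map from controls to $K$ is affine and continuous into $L^2_\lambda(0,\infty;L^2(0,L))$. The revenue term in \eqref{payoff} is concave, differentiable and bounded above. The cost term is proper, lower semicontinuous, strictly convex and coercive, because $p\ge2$ and $(iii)$ makes $c_1(s,\cdot)$ uniformly convex. So there is a unique maximizer.

A plan with output $Q^*$ is optimal if and only if it maximizes \eqref{payoff} with $R(Q)$ replaced by $R'(Q^*)Q$. By Fubini's theorem, this linearized revenue is a constant plus
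\[
\int_0^\infty e^{-\lambda t}\Big[\zeta(t,0)u_0+\int_0^L\zeta u_1\,ds\Big]dt.
\]
Pointwise maximization gives \eqref{foc}. The resulting controls are admissible, since $\phi$ and $\psi$ grow at most linearly.

Finally, $\eta^\e(\xi)-R'(\int F^\e(\xi))$ is continuous and strictly increasing in $\xi$. It converges locally uniformly to $\eta_0-R'(Q_0+L(\xi-\bar v))$, which changes sign at $\bar v>0$. The remaining assertions follow. \hfill$\Box$

\begin{lemma}\label{holder}
Let $\T'$ be a circle of length at least $L$, and let $v,w$ be bounded on $(\tau_1,\tau_2)\times\T'$. Suppose that $w$ is a nondecreasing $N$-Lipschitz function of $v$, and that $v_\tau=a_0w_{\theta\theta}+f$ with $f,w_\theta\in L^2$. Then $w$ is locally H\"older continuous. The H\"older bound depends on $v,w,f,\T'$ only through $N$ and the $L^2$ norms of $f$ and $w_\theta$.
\end{lemma}

\begin{proof}
Let a superscript $\ell$ denote the average over $[\tau,\tau+\ell]$. Then $v^\ell_\tau w^\ell_\tau\ge(w^\ell_\tau)^2/N$. Testing the averaged equation with $w^\ell_\tau$ gives
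\[
N^{-1}|w^\ell_\tau|_2^2+a_0\frac d{d\tau}|w^\ell_\theta|_2^2\le N|f^\ell|_2^2 .
\]
Multiply by $\tau-\tau_1$, integrate, and let $\ell\to0$. Locally in time, this bounds $w_\theta$ in $L^\infty(L^2)$ and $w_\tau$ in $L^2(L^2)$. The first bound gives the exponent $1/2$ in $\theta$. Averaging over arcs of length $|\tau-\tau'|^{1/2}$ then gives the exponent $1/4$ in $\tau$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{uniq}.}
Write $\A=a_0\partial_\theta^2+\A_1$. The operator $\A_1$ is bounded from $H^1$ to $L^2$ and from $L^2$ to $H^{-1}$. Continuity follows from Lemma \ref{holder}, with $w=G'(v)$ and $v=\phi(w)$.

Given two solutions, put $f=v-\tilde v$ and $h=G'(v)-G'(\tilde v)$. Integrating the equation over $\T$ shows that $f$ has mean zero. Since $G''\le C(1+|G'|)$, we have $h^2\le N(\tau)hf$, where
\[
N=C\big(1+|G'(v)|_\infty+|G'(\tilde v)|_\infty\big)
\]
is integrable on bounded intervals. With $\|f\|^2=\langle f,(-\partial_\theta^2)^{-1}f\rangle$,
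\[
\frac12\frac d{d\tau}\|f\|^2\le-a_0\int_\T hf+C|h|_2\|f\|\le CN\|f\|^2 .
\]
As $\|f(\tau)\|\to0$ for $\tau\to0$, Gronwall's lemma gives $f=0$. \hfill$\Box$

\section{Proofs of Section \ref{s:main}}\label{B}

\subsection{Deviations from equilibrium}

Let $\bar\eta_\e$, $\bar\zeta_\e$, $\bar u_1^\e$ be the equilibrium values of $R'(Q)$, $\zeta$, $u_1$. Omitting the index $\e$ on the left, put
\begin{gather*}
k=K^\e-\bar K^\e,\qquad q=\int_0^Lk\,ds,\qquad u=u_0^\e-\bar v_\e,\\
z(t,r)=u_1^\e(t,L-r)-\bar u_1^\e(L-r),\\
y(t)=\frac1\e\int_0^\infty e^{-\rho r}\big(R'(Q(t+r))-\bar\eta_\e\big)\,dr .
\end{gather*}
Both $y$ and $y'$ belong to $L^2_\lambda$, since $\rho>\lambda/2$. Write
\[
\nabla_r^a\varphi(t)=\varphi(t)-e^{-ar}\varphi(t+r).
\]
Then \eqref{foc} becomes
\begin{equation}\label{rel}
u=U(\nabla^\rho_Ly),\qquad z=\e Z(r,\nabla^\rho_ry),\qquad q=-\e D(\rho y-y'),
\end{equation}
where
\begin{align*}
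U(w)&=\phi(G'(\bar v_\e)+w)-\bar v_\e,\\
Z(r,w)&=\e^{-1}\big[\psi(L-r,\bar\zeta_\e(L-r)+\e w)-\bar u_1^\e(L-r)\big],\\
D(w)&=\e^{-1}\big[(R')^{-1}(\bar\eta_\e)-(R')^{-1}(\bar\eta_\e+\e w)\big].
\end{align*}
These functions are nondecreasing in $w$ and vanish at $w=0$. Also $|Z(r,w)|\le C|w|$ and $d_-\le D'\le d_+$.

Integration along characteristics gives, for $s<t$,
\begin{equation}\label{char}
k(t,s)=e^{-\mu s}u(t-s)+\int_0^se^{-\mu\sigma}z(t-\sigma,L-s+\sigma)\,d\sigma .
\end{equation}
For $s>t$ the first term is $e^{-\mu t}k(0,s-t)$ and the integral stops at $t$.

For $\varphi\in H^1_{loc}$ define $\Lambda^a_\varphi(t)=-\int_0^Lk(t,L-r)\nabla^a_r\varphi(t)\,dr$. This function is locally absolutely continuous, and
\begin{equation}\label{id}
(\Lambda^a_\varphi)'=(a-\mu)\Lambda^a_\varphi+q\,(a\varphi-\varphi')-u\,\nabla^a_L\varphi-\int_0^Lz\,\nabla^a_r\varphi\,dr .
\end{equation}
Indeed, $\chi(t,s)=\nabla^a_{L-s}\varphi(t)$ vanishes at $s=L$ and satisfies $\chi_t+\chi_s=a\chi+\varphi'-a\varphi$. So \eqref{id} follows by integration by parts for smooth data, and by density in general. We use it three times: with $a=\rho$ for comparison, with $a=\mu$ for the energy estimate, and with $a=0$ to pass to the limit.

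\subsection{Estimates uniform in $\e$}

Given a function $\tilde y$, define $\tilde u,\tilde z,\tilde q$ from it by \eqref{rel}, and set
\begin{multline*}
\mathcal R[\tilde y](t)=\tilde u(t)-e^{-\mu L}\tilde u(t-L)\\
+\int_0^L\big[\tilde z(t,r)-e^{-\mu r}\tilde z(t-r,r)\big]dr-\tilde q'(t)-\mu\tilde q(t).
\end{multline*}

\begin{lemma}\label{comp}
The following hold for either choice of sign.
\begin{itemize}
\item[$(i)$] Let $\xi\ge0$ and $y_\xi=(G'(\xi)-G'(\bar v_\e))/(1-e^{-\rho L})$. If $\pm(F^\e(\xi)-x_\e)\ge0$ and $\pm(\eta^\e(\xi)-R'(\int x_\e))\ge0$, then $\pm(y_\xi-y)\ge0$ on $[0,\infty)$.
\item[$(ii)$] Let $\tilde y\in C^2$ have bounded first and second derivatives, and let $\pm(\tilde y-y)\ge0$ on $[t_0,t_0+L]$. Suppose $\pm\mathcal R[\tilde y](t)\ge0$ at every $t>t_0+L$ where $\pm(\tilde y-y)(t)<0$. Then $\pm(\tilde y-y)\ge0$ on $[t_0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
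In case $(i)$ put $\tilde y=y_\xi$ and $t_0=0$. Let $\varphi=\max(y-\tilde y,0)$ for the upper sign, and $\varphi=\min(y-\tilde y,0)$ for the lower sign. Define
\[
\mathcal B(y)=\int_{t_0}^\infty e^{-\lambda t}\Big[u\,\nabla^\rho_L\varphi+\int_0^Lz\,\nabla^\rho_r\varphi\,dr-q\,(\rho\varphi-\varphi')\Big]dt,
\]
and define $\mathcal B(\tilde y)$ in the same way from $\tilde u,\tilde z,\tilde q$. The function $e^{-\lambda t}\Lambda^\rho_\varphi$ and its derivative are integrable, so \eqref{id} gives $\mathcal B(y)=e^{-\lambda t_0}\Lambda^\rho_\varphi(t_0)$.

Wherever $\nabla^\rho_r\varphi$ is nonzero, it has the sign of $\nabla^\rho_r(y-\tilde y)$. By the monotonicity of $U$, $Z$ and $D$,
\[
\mathcal B(y)-\mathcal B(\tilde y)\ge\e d_-\int_{t_0}^\infty e^{-\lambda t}|\rho\varphi-\varphi'|^2dt .
\]
It therefore suffices to show $\mathcal B(\tilde y)\ge\mathcal B(y)$. For then $\varphi$ is a multiple of $e^{\rho t}$ lying in $L^2_\lambda$, and so it vanishes.

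In case $(i)$, write $F=F^\e(\xi)$ and $\hat Q=(R')^{-1}(\eta^\e(\xi))$. The stock $F-\bar K^\e$ is stationary under the inputs $\tilde u,\tilde z$, and its mass is $\tilde q+\int F-\hat Q$. Applying \eqref{id} to it as well, we obtain
\begin{multline*}
\mathcal B(\tilde y)-\mathcal B(y)=\Big(\int_0^Lx_\e-\hat Q\Big)\varphi(0)+\mu\Big(\int_0^LF-\hat Q\Big)\int_0^\infty e^{-\lambda t}\varphi\,dt\\
+\int_0^L(F-x_\e)(L-r)\,e^{-\rho r}\varphi(r)\,dr .
\end{multline*}
Each term is nonnegative by hypothesis.

In case $(ii)$, $\varphi$ vanishes on $[t_0,t_0+L]$, so $\mathcal B(y)=0$. Shifting variables and integrating by parts gives $\mathcal B(\tilde y)=\int_{t_0+L}^\infty e^{-\lambda t}\varphi\,\mathcal R[\tilde y]\,dt\ge0$.
\end{proof}

Part $(i)$ with $\xi=0$ gives a lower bound for $y$. For an upper bound, choose $\xi$ so that $\eta^\e(\xi)$ equals a fixed constant larger than $\eta_0$ and than all $R'(\int x_\e)$. Then $G'(\xi)$ is of order $1/\e$, so $F^\e(\xi)\ge x_\e$ for small $\e$. Thus
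\begin{equation}\label{rough}
-C\le y_*\le y\le\frac C\e,\qquad\text{where }y_*=\frac{G'(0)-G'(\bar v_\e)}{1-e^{-\rho L}}.
\end{equation}
Part $(ii)$, applied to constants, shows that $H(t)=\max_{[t,t+L]}|y|$ is nonincreasing.

\begin{lemma}\label{est}
For all $t>0$ we have $|k(t)|_1\le C$ and
\begin{equation}\label{key}
|y(t)|+\e\int_t^\infty|y'|^2\le C(\e t)^{-1/p'} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the mass.} By \eqref{rough}, $|z|\le C$. Since $u\ge-\bar v_\e$, formula \eqref{char} bounds the negative part of $k$:
\begin{equation}\label{neg}
|k^-(t)|_1\le C .
\end{equation}
Hence $q\ge-C$, and so $\e(\rho y-y')\le C$. By \eqref{rough}, the integral of $\e(\rho y-y')$ over $[t,t+L]$ is bounded. Therefore so is the integral of its absolute value, and hence that of $|q|$. Since $|k|_1\le q+C$, we get $\int_t^{t+2L}|k|_1\le C$. Now \eqref{char} gives first $\int_t^{t+L}|u|\le C$, and then $|k(t)|_1\le C$.

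\emph{Step 2: a Poincar\'e inequality.} Let $J=[t,t+3L]$ and $X(t)=\|y'\|_{L^2(J)}$, and let $\omega$ be the oscillation of $y$ on $J$. Suppose $\min_Jy\ge\omega/(1-\delta)$. On $[t,t+2L]$ we then have $\nabla^\rho_Ly\ge0$ and $\nabla^\rho_ry\ge-\omega$, so $u\ge0$ and $z\ge-C\e\omega$. By \eqref{char}, $q\ge-C\e\omega$ on $[t+L,t+2L]$, so $\rho y-y'\le C\omega$ there. Integration yields $\min_Jy\le C\omega$.

This last bound thus holds in every case. Symmetrically, $\max_Jy\ge-C\omega$. Hence
\begin{equation}\label{poinc}
H(t)\le CX(t).
\end{equation}

\emph{Step 3: the energy.} Consider the nonnegative convex functions
\begin{gather*}
\Gamma(A)=\int_0^AU((1-\delta)w)\,dw,\qquad \Gamma_D(A)=\int_0^AD(\lambda w)\,dw,\\
\Gamma_r(A)=\int_0^AZ(r,(1-e^{-\lambda r})w)\,dw .
\end{gather*}
Put $A=y(t)$ and $B=e^{-\mu L}y(t+L)$. By monotonicity and convexity,
\begin{align*}
u\,\nabla^\mu_Ly&=U\big((1-\delta)A+\delta(A-B)\big)(A-B)\\
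&\ge\Gamma'(A)(A-B)\ge\Gamma(A)-\Gamma(B)\ge\Gamma(y(t))-\Gamma(y(t+L)).
\end{align*}
In the same way, $z\,\nabla^\mu_ry\ge\e\big[\Gamma_r(y(t))-\Gamma_r(y(t+r))\big]$. With $n=\mu y-y'$,
\[
qn=-\e D(\lambda y+n)\,n\le\e\,(\Gamma_D(y))'-\e d_-(n^2+\lambda\mu y^2),
\]
and $n^2+\lambda\mu y^2\ge|y'|^2/2$ once $\mu\le\lambda$. So \eqref{id} shows that
\[
E(t)=\Lambda^\mu_y(t)-\int_t^{t+L}\Gamma(y)-\e\int_0^L\Big(\int_t^{t+r}\Gamma_r(y)\Big)dr-\e\,\Gamma_D(y(t))
\]
satisfies $E'\le-\frac12\e d_-|y'|^2$.

For fixed $\e$ the function $E$ is bounded, so $y'\in L^2(0,\infty)$. By \eqref{poinc}, $y(t)\to0$ as $t\to\infty$, and therefore $E(t)\to0$. Integrating from $t$ to $\infty$ and using Step 1, we find
\begin{equation}\label{energy}
\frac{\e d_-}2\int_t^\infty|y'|^2+\int_t^{t+L}\Gamma(y)\le\Lambda^\mu_y(t)\le CH(t).
\end{equation}

\emph{Step 4: smoothing.} We claim that $H^{p'+1}\le CX^2$. For $H$ below any fixed constant this follows from \eqref{poinc}, since $p'>1$.

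For large $H$, the lower bound in \eqref{rough} gives $H=\max_{[t,t+L]}y$. Then $y\ge H/2$ on a subinterval of length $\min(L/2,H^2/(4X^2))$, and this length is at least $cH^2/X^2$ by \eqref{poinc}. Also $\Gamma(A)\ge cA^{p'}$ for large $A$. So \eqref{energy} gives $H^{p'+2}/X^2\le CH$, which proves the claim.

Put $\Sigma(t)=\e\int_t^\infty H^{p'+1}$. The claim and \eqref{energy} give $\Sigma\le CH$. Hence $\Sigma'\le-c\e\Sigma^{p'+1}$, and so $\Sigma(t)\le C(\e t)^{-1/p'}$. As $H$ is nonincreasing,
\[
\tfrac12\e t\,H(t)^{p'+1}\le\Sigma(t/2).
\]
Thus $H(t)\le C(\e t)^{-1/p'}$, and \eqref{energy} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The bound on $u_0^\e$ follows from \eqref{rel} and \eqref{key}, because $\phi(w)\le C(1+|w|^{1/(p-1)})$. The same relations and \eqref{char} give, for each $\tau_0>0$,
\begin{equation}\label{ku}
k(t,s)=u(t-s)+O(\e)\qquad\text{uniformly for }t\ge\tau_0/\e .
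\end{equation}
By Proposition \ref{uniq}, it is enough to prove the other assertions along a subsequence of any sequence $\e\to0$. Define measures $\nu_\e(\tau)$ on $\T$ by
\[
\langle\nu_\e(\e t),\varphi\rangle=\Lambda^0_\varphi(t)=\int_0^Lk(t,s)\big(\varphi(t-s)-\varphi(t)\big)\,ds .
\]

\emph{Claim 1. Along a subsequence, $\bar v+\nu_\e(\tau)\to v(\tau)$ weakly as measures, locally uniformly in $\tau\ge0$. Moreover $v\in C([0,\infty);H^{-1})$ and $v(0)=v_0$.}

For periodic $\varphi$ we have $\nabla^0_L\varphi=0$, so $u$ drops out of \eqref{id}:
\begin{multline}\label{slow}
\langle\nu_\e(\tau_2)-\nu_\e(\tau_1),\varphi\rangle+m\int_{\tau_1}^{\tau_2}\langle\nu_\e,\varphi\rangle\,d\tau\\
=\e\int_{\tau_1/\e}^{\tau_2/\e}\Big[D(\rho y-y')\,\varphi'-\int_0^LZ(r,\nabla^\rho_ry)\,\nabla^0_r\varphi\,dr\Big]dt .
\end{multline}
Let $\ell\le1$. By \eqref{key} and the Cauchy--Schwarz inequality, the integral of $\e(|y|+|y'|)$ over $\{\tau_1+\ell\le\e t\le\tau_1+2\ell\}$ is at most $C\ell^{1/(2p)}$. Summing over dyadic $\ell$ shows that $\langle\nu_\e(\cdot),\varphi\rangle$ is H\"older continuous, uniformly in $\e$, for each $\varphi\in C^1(\T)$.

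The total variations are bounded by Lemma \ref{est}, so the Arzel\`a--Ascoli theorem gives the convergence. The limit is continuous in $H^{-1}(\T)$, because measures embed compactly in that space. Finally, $k(0)\rightharpoonup x-S-\bar v$, whose integral is $-g$. This gives \eqref{v0}.

\medskip
Let $t_\e(\tau)=L\lfloor\tau/(\e L)\rfloor$ and $y_\e(\tau,\theta)=y(t_\e(\tau)+\theta)$ for $\theta\ge0$.

\medskip
\emph{Claim 2. For $\tau>0$, $v(\tau)$ is a bounded nonnegative function. Put
\[
Y=\frac{G'(v)-G'(\bar v)}{1-\delta},\qquad \Delta_\e(\tau)=\|y_\e(\tau)-Y(\tau)\|_{L^\infty(0,2L)} .
\]
Then $\Delta_\e\to0$ in $L^1_{loc}(0,\infty)$.}

Fix $\tau>0$. For $\e t$ near $\tau$, the measure $\nu_\e(\e t)$ consists of a uniformly bounded density and an atom at $t$ modulo $L$. Taking $t=t_\e(\tau)$ and $t=t_\e(\tau)+L/2$ shows that $v(\tau)$ is a bounded function.

Next take $t=t_\e(\tau)+jL$ with $j\ge1$, and test functions vanishing at $0$. By \eqref{ku}, the functions $u_0^\e(t_\e(\tau)+\cdot)$ converge to $v(\tau)$ weakly$^*$ in $L^\infty(0,\infty)$. In particular $v(\tau)\ge0$, and $v$ is bounded for $\tau$ bounded away from zero.

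Set $N_\e(\tau)=\int_0^\infty e^{-\theta}|\partial_\theta y_\e(\tau,\theta)|^2d\theta$. Along any subsequence on which $N_\e(\tau)$ is bounded, $y_\e(\tau)$ is precompact for locally uniform convergence. Any limit $\hat y$ is bounded and continuous, and it satisfies
\[
\phi\big(G'(\bar v)+\nabla^\lambda_L\hat y\big)=v(\tau),\qquad
\hat y(\theta)=\sum_{j\ge0}\delta^j\,\nabla^\lambda_L\hat y(\theta+jL).
\]
Since $v(\tau)$ is periodic, these identities give $\hat y=Y(\tau)$ where $v(\tau)>0$, and $\hat y\le Y(\tau)$ where $v(\tau)=0$. At the latter points $Y(\tau)=\lim_{\e\to0}y_*\le\hat y$, by \eqref{rough}. So $\hat y=Y(\tau)$ everywhere.

It follows that $\Delta_\e^2/(1+N_\e)\to0$ at every $\tau>0$. On a compact interval $J\subset(0,\infty)$, both $\Delta_\e$ and $\int_JN_\e$ are bounded, by \eqref{key}. Hence
\[
\Big(\int_J\Delta_\e\Big)^2\le\int_J\frac{\Delta_\e^2}{1+N_\e}\ \int_J(1+N_\e)\longrightarrow0 .
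\]

\emph{Claim 3. The function $v$ solves \eqref{pme}, and}
\begin{equation}\label{Yest}
|Y(\tau)|_\infty+\int_\tau^\infty|\partial_\theta Y|_2^2\le C\tau^{-1/p'} .
\end{equation}

For a.e.\ $\tau$, the estimate follows from \eqref{key} and Claim 2 by lower semicontinuity. We now pass to the limit in \eqref{slow}, with $\tau_1>0$ and $\varphi\in C^2(\T)$.

For each $\sigma>0$ and all small $\e$, the continuity of $R''$ gives
\[
|D(w)-d_0w|\le\sigma|w|+C_\sigma\e w^2.
\]
By \eqref{key}, we may therefore replace $D(w)$ by $d_0w$. We then integrate the term containing $y'$ by parts; the boundary terms are $O(\e)$. For a.e.\ $r$, $Z(r,w)\to\kappa(r)w$ locally uniformly in $w$. By Claim 2 and dominated convergence, the right side of \eqref{slow} tends to
\[
\frac1L\int_{\tau_1}^{\tau_2}\!\!\int_\T\Big[d_0Y(\varphi''+\lambda\varphi')-\int_0^L\kappa(r)\,\nabla^\lambda_rY\,\nabla^0_r\varphi\,dr\Big]d\theta\,d\tau .
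\]
This equals $\int_{\tau_1}^{\tau_2}\langle\A G'(v),\varphi\rangle\,d\tau$. Since $1/p'<1$, $v$ is a solution. By Proposition \ref{uniq}, $Y$ is continuous. So \eqref{Yest} holds for all $\tau>0$, and $v(\tau)\to\bar v$ uniformly as $\tau\to\infty$.

\medskip
\emph{Claim 4. For each $\tau_0>0$, $y(t)-Y(\e t,t)\to0$ uniformly for $t\ge\tau_0/\e$.}

By \eqref{key} and \eqref{Yest}, it suffices to treat $\e t\in[\tau_0,\tau_1]$. Let $J=[\tau_0/2,\tau_1]$ and fix $\sigma>0$. Mollifying in $\theta$ gives periodic functions $\chi_\tau$, $\tau\in J$, that are bounded in $C^2$ and satisfy $|\chi_\tau-Y(\tau)|_\infty\le\sigma$.

Take $\tau\in J$ with $\Delta_\e(\tau)\le\sigma$. Put $t_0=t_\e(\tau)$ and
\[
y_\pm(t)=\chi_\tau(t)\pm\big(3\sigma+M\e(t-t_0)\big).
\]
Then $y_-\le y\le y_+$ on $[t_0,t_0+L]$. We check the other hypothesis of Lemma \ref{comp}$(ii)$, for $M$ large and then $\e$ small.

Let $t>t_0+L$ be a time at which $\pm(y_\pm-y)<0$. Then $y_\pm(t)$ lies between $\chi_\tau(t)$ and $y(t)$. So, once $M\e\le1$, the function $y_\pm$ is bounded in $C^2([t-L,t+L])$ independently of $M$, $\e$, $\tau$ and $t$. Consequently
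\[
\big|\mathcal R[y_\pm](t)-U(w_1)+U(w_2)\big|\le C'\e,
\]
with $C'$ independent of $M$, where
\begin{align*}
w_1&=\nabla^\rho_Ly_\pm(t)=(1-e^{-\rho L})y_\pm(t)\mp e^{-\rho L}M\e L,\\
w_2&=\nabla^\rho_Ly_\pm(t-L)=(1-e^{-\rho L})y_\pm(t)\mp M\e L.
\end{align*}
Both numbers exceed $(1-e^{-\rho L})y_*=G'(0)-G'(\bar v_\e)$. For $y_-$, this holds because $y_-(t)>y(t)\ge y_*$. For $y_+$, it holds for small $\e$ because $y_+\ge Y(\tau)+2\sigma\ge y_*+\sigma$.

On bounded subsets of this range $U$ has slope at least some $c'>0$, since $G'$ is locally Lipschitz. Thus
\[
\pm\mathcal R[y_\pm](t)\ge\big(c'(1-\delta)ML-C'\big)\e\ge0
\]
for large $M$. Lemma \ref{comp} now gives $y_-\le y\le y_+$ on $[t_0,\infty)$.

Choose $\ell\le\min(\sigma/M,\tau_0/2)$ so that $|Y(\tau)-Y(\tau')|_\infty\le\sigma$ whenever $\tau,\tau'\in J$ and $|\tau-\tau'|\le\ell$. By Claim 2, for small $\e$ every interval $[\e t-\ell,\e t]\subset J$ contains some $\tau$ with $\Delta_\e(\tau)\le\sigma$. The corresponding barriers give $|y(t)-Y(\e t,t)|\le7\sigma$. This proves Claim 4.

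\medskip
The functions $Y$ and $v$ are uniformly continuous for $\tau$ bounded away from zero. So Claim 4 and \eqref{rel} give $u_0^\e(t)-v(\e t,t)\to0$ uniformly for $t\ge\tau_0/\e$, for every $\tau_0>0$. Together with \eqref{ku} and Lemma \ref{mp}, this yields \eqref{conv}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Remark \ref{local}.}
Every plan with finite cost now has $K\ge0$. Take $M>Q_0$, extend $R|_{[0,M]}$ to a function satisfying Assumption \ref{data}$(i)$, and consider the optimal plan of the modified problem. Its marginal revenue is at most $R'(0)$. Hence $0\le u_1\le C_*$, with $C_*$ independent of $M$. By \eqref{rel} and \eqref{key}, $\|q\|_{L^2(t,t+L)}\to0$ uniformly for $t\ge L/2$.

Given $t$, every cohort alive at $t$ is also alive at one of the times $0$, $t'$, $t'+L$. This holds for all $t'$ in some interval of length $L/2$ contained in $[L/2,\infty)$. Choosing $t'$ so that $q(t')$ and $q(t'+L)$ are small, we get, uniformly in $t$,
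\[
Q(t)\le\int_0^Lx+2Q_0+C_*L^2+o(1).
\]
For large $M$ and small $\e$, output thus stays in $[0,M]$. The plan then satisfies \eqref{foc} for the original revenue, and by strict concavity of the payoff it is the unique optimum. \hfill$\Box$

\section{Proofs of Section \ref{s:cases}}\label{C}

\noindent\textbf{Proof of Proposition \ref{baren}.}
We use the following uniqueness theorem. A nonnegative continuous distributional solution of $V_\tau=a_1(V^{p-1})_{\xi\xi}$ on $(0,\infty)\times\R$ is determined by its initial trace. This is due to Widder \cite{Wid} for $p=2$ and to Dahlberg and Kenig \cite{DK} for $p>2$. The solution whose trace is an atom of mass $g$ at the origin is $\tau^{-1/p}\Phi(\tau^{-1/p}\xi)$.

On the circle of length $L/\ell$, put
\[
v_\ell(\tau,\xi)=\ell\,v(\ell^p\tau,\ell\xi),\qquad w_\ell=\ell^{p-1}G'(v_\ell/\ell).
\]
By Theorem \ref{main}, we must show that $v_\ell(1,\cdot)\to\Phi$ locally uniformly as $\ell\to0$. We have $\partial_\tau v_\ell=a_0\partial_\xi^2w_\ell+f_\ell$, where
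\[
f_\ell(\tau,\xi)=\ell^{p+1}\big[\A_1G'(v)-m(v-\bar v)\big](\ell^p\tau,\ell\xi).
\]
On compact intervals of positive times, \eqref{Yest} shows that $v_\ell$ and $w_\ell$ are bounded, that $\partial_\xi w_\ell$ is bounded in $L^2$, and that $\|f_\ell\|_{L^2}=O(\ell)$. On bounded sets, the maps $V\mapsto\ell^{p-1}G'(V/\ell)$ are uniformly Lipschitz and converge uniformly to $\beta pV^{p-1}$.

By Lemma \ref{holder}, every sequence $\ell\to0$ has a subsequence along which $w_\ell$, and hence $v_\ell$, converges locally uniformly. The limit $V$ of $v_\ell$ is a nonnegative continuous solution of $V_\tau=a_1(V^{p-1})_{\xi\xi}$.

To find its trace, take $\varphi\in C_c^\infty(\R)$ and regard $\varphi_\ell=\varphi(\cdot/\ell)$ as a function on $\T$. The adjoint of $\A$ satisfies $|\A^*\varphi_\ell|_1\le C/\ell$. Hence, by \eqref{Yest},
\[
|\langle v(\ell^p\tau)-v_0,\varphi_\ell\rangle|\le\frac C\ell\int_0^{\ell^p\tau}\sigma^{-1/p'}d\sigma+C\ell^p\tau\le C\tau^{1/p}+C\ell^p\tau .
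\]
Since $\langle v_0,\varphi_\ell\rangle\to g\varphi(0)$, we obtain $|\int V(\tau)\varphi-g\varphi(0)|\le C\tau^{1/p}$. The uniqueness theorem identifies $V$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{lq}.}
Conditions \eqref{foc} hold with $\phi(w)=w/2$, and $\eta^\e(\xi)$, $F^\e(\xi)$ are defined for all $\xi\in\R$. The equation for $\bar v_\e$ is affine. Its coefficients converge and its limiting slope is positive, so $\bar K^\e$ converges uniformly.

Relations \eqref{rel} hold with
\[
U(w)=\frac w2,\qquad Z(r,w)=\frac w{2\beta_1(L-r)},\qquad D(w)=\frac w{2a}.
\]
Multiply $k,u,z,q,y$ by $e^{\mu t}$. The new variables lie in $L^2_{\lambda_1}$, satisfy the state equation without depreciation, and satisfy \eqref{rel} with $\lambda_1$ in place of $\rho$. We may therefore assume $\mu=0$, $\lambda=\lambda_1$ and $b=c_0=q_1=0$, with the original $x-\bar K^\e$ as initial stock $x_\e$.

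By linearity, after passing to a subsequence and changing sign, we may also assume $\int x_\e\le0$. Lemma \ref{comp}$(i)$, with a fixed and sufficiently negative $\xi$, gives $y\ge-C$. As before, $y\le C/\e$ and $|z|\le C$.

In Lemma \ref{est}, the constraint $u_0\ge0$ was used only to obtain \eqref{neg}, which we now prove directly. Since $D$ is linear, $\int_t^{t+L}q=O(1)$. For $t\ge L$ we also have $q(t)=\int_{t-L}^tu+O(1)$. So the function
\[
f(t)=\int_t^{t+L}\Big(\int_{t'-L}^{t'}y\Big)dt'
\]
satisfies $|f(t)-\delta f(t+L)|\le C$ for $t\ge L$. It is bounded for each $\e$, so iteration gives $|f|\le C$. As $y\ge-C$, it follows that $\int_t^{t+L}|y|\le C$ for $t\ge L/2$. Since $2u(t)=y(t)-\delta y(t+L)$, we get $\int_t^{t+L}u^-\le C$ for all $t\ge0$. Now \eqref{char} yields \eqref{neg}.

Lemma \ref{est} and Claims 1--4 therefore apply, without the sign condition on $v$. The arguments involving $y_*$ in Claims 2 and 4 are not needed, because $U$ has slope $1/2$ everywhere. The limit solves $\partial_\tau v=2\A v$, and its initial Fourier coefficients are the $b_n$, with $b_0=0$. Since $2\A e^{i\omega_n\theta}=-\gamma_ne^{i\omega_n\theta}$, it is the stated series. \hfill$\Box$

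\end{document}
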